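# Atom-wise oracle inequalities for spherical deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on the sphere is observed through random rotations and is estimated by a combination of atoms from an overcomplete dictionary. Under a coherence assumption, Pham Ngoc and Rivoirard proved an oracle inequality for a weighted Lasso, in which the oracle obeys a random constraint and every atom is charged the variance of the noisiest one. Under the same assumption, we construct a polynomial-time estimator whose oracle inequality has leading constant one, has no constraint, and charges each atom its own variance, however unequal the variances are. The weighted Lasso cannot do this: its squared error can be of order at least $N^{-1/2}$ when ours is $O(N^{-1}\log^3N)$. We also reduce the logarithmic factors and prove matching lower bounds. A second, combinatorial estimator needs no coherence assumption and is rate optimal on the dictionary of harmonics and needlets.

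*AMS subject classifications:* 62G07, 62G05, 62G20.

*Keywords:* Density deconvolution, Dictionary, Weighted Lasso, Oracle inequalities, Minimax lower bounds, Needlets.

## 1. Introduction

In spherical deconvolution the data are

$$Z_i=\varepsilon_iX_i,\qquad i=1,\dots,N. \tag{1}$$

The directions $X_i\in\mathbb S^2$ have an unknown density $f\in\mathbb L_2(\mathbb S^2)$, the rotations $\varepsilon_i\in\mathbb{SO}(3)$ have a known density $f_\varepsilon$, and all these variables are independent. Given a dictionary $\varphi_1,\dots,\varphi_K$ of functions of unit norm, we want to estimate $f$ almost as well as its best sparse approximation $f_\lambda=\sum_k\lambda_k\varphi_k$, $\lambda\in\mathbb C^K$.

The first estimators for (1) used a single system of functions: spherical harmonics in Healy et al. [9] and Kim and Koo [14], and the needlets of [18] in Kerkyacharian et al. [13]. Pham Ngoc and Rivoirard [20], building on Bertin et al. [4], allowed a general dictionary. Their Lasso $\hat f^L$ has data-driven weights, whose moduli $\eta_k$ measure the noise level of each atom. Under Assumption 1 below, which defines $s,\kappa,\mu$, their main result [20, Theorem 2] says that with high probability, for all $\alpha>0$,

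$$\|\hat f^L-f\|_2^2\le\inf_{\substack{\|\lambda\|_{\ell_1}\ge\|\hat\lambda^L\|_{\ell_1}\\ |J|=s}}\Big\{\|f_\lambda-f\|_2^2+\alpha\Big(1+\frac{2\mu}{\kappa}\Big)^2\frac{\|\lambda_{J^c}\|_{\ell_1}^2}{s}+16s\Big(\frac1\alpha+\frac1{\kappa^2}\Big)\|\eta\|_{\ell_\infty}^2\Big\}. \tag{2}$$

This bound has two weaknesses. The constraint on $\lambda$ is random and may exclude the true coefficients. Moreover, the $\eta_k$ grow quickly with the frequency of the atom, so $s\|\eta\|_{\ell_\infty}^2$ may be far larger than $\sum_{k\in J}\eta_k^2$.

Later work on inverse problems obtained variance terms of the latter form, at one of two costs. The first is an assumption that ties the dictionary to the weights. Pensky [19] uses a weighted compatibility condition, and deduces it from unweighted conditions only after strengthening them by the factor $\max_{k\in J}\eta_k/\min_{k\notin J}\eta_k$. Hunt et al. [11, condition (2.4)] likewise limit the heterogeneity of the weights. The second cost is computational. In a Gaussian model, Abramovich et al. [1] need only a positive sparse eigenvalue, but they aggregate over all subsets of at most $s$ atoms.

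Our main result, Theorem 2, avoids both costs. We add a common shift to all the weights and choose it by a scalar fixed-point equation. Under Assumption 1 alone, the resulting polynomial-time estimator satisfies an unconstrained inequality with variance term $9\kappa^{-2}\sum_{k\in J}\eta_k^2$. To our knowledge this is the first such result with no condition on the spread of the weights. Proposition 2 shows that the estimator has to be changed, since (2) is false without its constraint.

We also improve on the variance terms of [1,19], which charge $\log K$ per atom. With sorted weights, the logarithm is governed by the proportion of atoms used at each noise level. Such factors are known for orthonormal wavelet bases in Gaussian inverse problems, see Johnstone and Paul [12]. Theorem 3 obtains them for arbitrary dictionaries, without computational guarantee, and Theorem 4 gives lower bounds.

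Section 2 constructs and calibrates the estimator. Section 3 contains the oracle inequalities and the lower bounds, and Section 4 treats two examples. The proofs are in the Appendix.

## 2. Shifted Lasso-type estimates of the density $f$

### 2.1. Preliminaries about the convolution operator

Integrals are taken with respect to the uniform probability on $\mathbb S^2$. The density of $Z_i$ is $f_Z=Tf$, where

$$Tg(x)=\mathbb E\,g(\varepsilon_1^{-1}x),\qquad T^*g(x)=\mathbb E\,g(\varepsilon_1x).$$

Both operators are contractions of $\mathbb L_2$ and $\mathbb L_\infty$. They preserve positivity, constants and integrals, and they map the harmonics of each degree to harmonics of that degree.

Let $S_J$ be the span of $(\varphi_k)_{k\in J}$, let $\Pi_J$ be the orthogonal projection on $S_J$, and let $H$ be the span of the whole dictionary. We assume that $H$ lies in the range of $T^*$. For $g\in H$, let $Ag$ be the solution of $T^*\phi=g$ of least norm. The map $A$ is linear and $\mathbb E\,Ag(Z_1)=\int gf$. As in [20], the functions $\phi_k=A\varphi_k$ are assumed bounded. Put

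$$\beta_k=\int\varphi_kf,\qquad\hat\beta_k=\frac1N\sum_{i=1}^N\phi_k(Z_i),\qquad\zeta_k=\hat\beta_k-\beta_k.$$

The empirical contrast is

$$C(\lambda)=\|f_\lambda\|_2^2-2\Re\sum_k\lambda_k\hat\beta_k=\|f_\lambda-f\|_2^2-\|f\|_2^2-2\Re\sum_k\lambda_k\zeta_k. \tag{3}$$

By linearity of $A$, there is $\check f\in H$ with $\langle\varphi_k,\check f\rangle=\hat\beta_k$ for all $k$. Thus $C(\lambda)=\|f_\lambda-\check f\|_2^2-\|\check f\|_2^2$.

Let $\xi_{\min}(l)$ be the minimum of $\|f_\lambda\|_2^2$ over $\ell_2$-unit vectors with at most $l$ nonzero coordinates. Let $\theta_{l,l'}$ be the maximum of $|\langle f_\lambda,f_{\lambda'}\rangle|$ over unit vectors with disjoint supports of sizes at most $l$ and $l'$. The following assumption, due to Candès and Tao [6], is the one behind (2).

**Assumption 1.** For some integer $1\le s\le K/2$, we have $\xi_{\min}(2s)>\theta_{s,2s}$.

Under this assumption we fix numbers $\xi,\theta$ with $\xi_{\min}(2s)\ge\xi>\theta\ge\theta_{s,2s}$, and set

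$$\mu=\theta/\sqrt\xi,\qquad\kappa=\sqrt\xi-\mu>0.$$

The exact values $\xi=\xi_{\min}(2s)$ and $\theta=\theta_{s,2s}$ give the constants in (2). Our estimator, unlike $\hat f^L$, takes $(s,\xi,\theta)$ as input. These numbers depend only on the dictionary. If its mutual coherence is $\varrho$, one can use $\xi=1-(2s-1)\varrho$ and $\theta=\sqrt2s\varrho$, provided that $\xi>\theta$.

### 2.2. The shifted estimator

Fix a partition of $\{1,\dots,K\}$ into blocks $\mathcal K_1,\dots,\mathcal K_L$ of sizes $K_b$. Consider weights $w_{b,1}\ge\dots\ge w_{b,K_b}>0$, which may depend on the data. Write $|\lambda|_{b,j}$ for the $j$th largest of the $|\lambda_k|$, $k\in\mathcal K_b$, and set

$$\|\lambda\|_w=\sum_{b,j}w_{b,j}|\lambda|_{b,j},\qquad V(J)=\sum_b\sum_{j\le|J\cap\mathcal K_b|}w_{b,j}^2,\qquad\bar w=\max_{|J|\le s}\sqrt{V(J)/s}.$$

Within each block, $\|\cdot\|_w$ is the sorted $\ell_1$ norm of Bogdan et al. [5]. If the blocks are singletons, it is a weighted $\ell_1$ norm and $V(J)=\sum_{k\in J}w_k^2$.

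Let $\rho_m(\lambda)=\min_{|I|\le m}\|\lambda_{I^c}\|_{\ell_1}$, and define

$$F_t(\lambda)=C(\lambda)+2\|\lambda\|_w+2t\|\lambda\|_{\ell_1},\qquad\bar t=\frac{2\mu\bar w}\kappa,\qquad\Psi(\lambda)=\min\Big\{\bar t,\ \frac{\kappa\mu}s\rho_s(\lambda)\Big\}.$$

**Definition 1.** Given a tolerance $\omega\ge0$, the shifted estimate is $\hat f^S=\max\{\Re f_{\hat\lambda},0\}$, where $(\hat t,\hat\lambda)$ is any solution of

$$F_{\hat t}(\hat\lambda)\le\min_{\lambda\in\mathbb C^K}F_{\hat t}(\lambda)+\omega,\qquad\hat t=\Psi(\hat\lambda). \tag{4}$$

The norm $\|\cdot\|_w$ controls the noise. The unweighted norm is the one to which Assumption 1 is adapted, and it is switched on only to the extent that $\hat\lambda$ fails to be $s$-sparse. Tying a parameter to the sparse approximation error of the current solution is a device from iteratively reweighted least squares [8,15], where it governs a smoothing parameter.

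**Proposition 1.** *Problem (4) has a solution for every $\omega\ge0$. Let $D=(\|\check f\|_2^2+\omega)/(2\min w_{b,j})$. If $\omega>0$, a solution is obtained by minimizing the convex function $F_t$ to accuracy $\omega/2$ for at most $3+\log_2(1+4D\bar t/\omega)$ values of $t$, followed by a bisection on a segment.*

Given the Gram matrix, $\hat\beta$ and the weights, the estimate is therefore computable in polynomial time. Its analysis takes place on the event

$$\Omega_w=\{|\zeta|_{b,j}\le w_{b,j}\text{ for all }b,j\}.$$

A first admissible choice is that of [20]: singleton blocks and $w_k=\eta_k$. Let $\hat\sigma_k^2=(N-1)^{-1}\sum_i|\phi_k(Z_i)-\hat\beta_k|^2$. For a fixed tuning parameter $\gamma>1$, these weights satisfy

$$\eta_k\asymp\hat\sigma_k\sqrt{\frac{\log K}N}+\|\phi_k\|_\infty\frac{\log K}N. \tag{5}$$

By [20, Theorem 1], if $N\le K\le\exp(N^c)$ with $c<1$, then $\mathbb P(\Omega_w^c)=O(K^{1-\gamma'})$ for every $\gamma'<\gamma$. The next result calibrates any partition, with no relation between $K$ and $N$.

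**Theorem 1.** *Let $N\ge2$ and $0<\delta<1$. Put $\sigma_k^2=\mathbb E|\phi_k(Z_1)-\beta_k|^2$, $\bar\sigma_b=\max_{k\in\mathcal K_b}\sigma_k$, $M_b=\max_{k\in\mathcal K_b}\|\phi_k\|_\infty$ and $y=\log(8K/\delta)$. Define*

$$u_{b,j}=\log\frac{16L}\delta+2\log\frac{K_b}j,\qquad w_{b,j}=\Big(\max_{k\in\mathcal K_b}\hat\sigma_k+4M_b\sqrt{\frac y{N-1}}\Big)\sqrt{\frac{2u_{b,j}}N}+\frac{M_bu_{b,j}}N.$$

*With probability at least $1-\delta$, the event $\Omega_w$ occurs and, for all $J$, with $s_b=|J\cap\mathcal K_b|$,*

$$V(J)\le\sum_{b:\,s_b\ge1}s_b\Big\{\frac{8\bar\sigma_b^2}N\log\frac{16eLK_b}{\delta s_b}+2\Big(\frac{31M_by}N\Big)^2\Big\}. \tag{6}$$

Since $\sigma_k^2\le\|f_Z\|_\infty\|\phi_k\|_2^2$, a natural partition groups the atoms by the dyadic size of $\|\phi_k\|_2$.

## 3. Oracle and minimax properties

### 3.1. Oracle inequality under the coherence assumption

Here is our main result.

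**Theorem 2.** *Under Assumption 1, for any partition and any weights, we have on $\Omega_w$*

$$\|\hat f^S-f\|_2^2\le\inf_{\lambda\in\mathbb C^K}\ \min_{|J|\le s}\Big\{\|f_\lambda-f\|_2^2+\frac{9V(J)}{\kappa^2}+4\|\lambda_{J^c}\|_w+\frac{12\mu}\kappa\,\bar w\,\|\lambda_{J^c}\|_{\ell_1}\Big\}+25\omega. \tag{7}$$

To compare (7) with (2), take the weights $\eta_k$ and $\omega=0$. On the same event as (2), we get

$$\|\hat f^S-f\|_2^2\le\inf_{\lambda\in\mathbb C^K}\ \min_{|J|\le s}\Big\{\|f_\lambda-f\|_2^2+\frac9{\kappa^2}\sum_{k\in J}\eta_k^2+\Big(4+\frac{12\mu}\kappa\Big)\|\eta\|_{\ell_\infty}\|\lambda_{J^c}\|_{\ell_1}\Big\}.$$

After optimization in $\alpha$, the last two terms of (2) become

$$\frac{16}{\kappa^2}s\|\eta\|_{\ell_\infty}^2+\Big(8+\frac{16\mu}\kappa\Big)\|\eta\|_{\ell_\infty}\|\lambda_{J^c}\|_{\ell_1}.$$

So both remainder terms are smaller in (7), and the infimum runs over all $\lambda$. When $\lambda$ is supported in $J$, the noise levels of the atoms outside $J$ do not appear at all.

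### 3.2. Oracle inequalities without the coherence assumption

We now give up polynomial time. Order the dictionary in any way, and choose $1\le\tau_1\le\dots\le\tau_K$ such that

$$\|Ag\|_2\le\tau_k\|g\|_2\qquad\text{for all }g\in S_{\{1,\dots,k\}}.$$

Such numbers exist for every dictionary. For instance, if the atoms are polynomials listed by increasing degree and $T$ is injective, one can take for $\tau_k$ the norm of $T^{-1}$ on polynomials of degree at most $\deg\varphi_k$. This choice does not involve the Gram matrix.

For $b\ge0$, call $\mathcal L_b=\{k:2^{b-1}<\tau_k\le2^b\}$ the $b$th level. Let $b(J)$ be the highest level that $J$ meets, and set

$$h_b(J)=|J\cap\mathcal L_b|\log\frac{e|\mathcal L_b|}{|J\cap\mathcal L_b|},\qquad p(J)=\sum_b4^bh_b(J)+4^{b(J)}\log\frac{b(J)+2}\delta.$$

By convention, $h_b(J)=0$ if $J$ misses $\mathcal L_b$, and $p(\emptyset)=0$.

**Theorem 3.** *(a) Suppose only that $\xi_{\min}(2s)\ge\xi>0$. There is an estimator $\hat f$ such that, on $\Omega_w$,*

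$$\|\hat f-f\|_2^2\le\min_{|J|\le s}\big\{\|\Pi_Jf-f\|_2^2+5V(J)/\xi\big\}.$$

*(b) Let the dictionary be arbitrary, and let $B\ge1$ and $0<\delta<1$. There is an estimator $\hat f$ such that, whenever $\|f_Z\|_\infty\le B$, with probability at least $1-\delta$,*

$$\|\hat f-f\|_2^2\le\min_{J\subset\{1,\dots,K\}}\Big\{\|\Pi_Jf-f\|_2^2+\frac{c\,B\,p(J)}N\Big\},$$

*where $c$ is an absolute constant.*

If $f_\varepsilon$ is bounded, $B=\|f_\varepsilon\|_\infty$ is valid for all $f$. Both estimators use the $Q$-aggregation of Dai et al. [7], which Bellec [2] studied for direct density estimation. Part (a) is the argument of [1] combined with our sorted weights. Part (b) dispenses with the sparse eigenvalue of [1], and charges atom $k$ the price $\tau_k^2$ in place of $\|\phi_k\|_2^2$. Its proof cuts every model along one fixed orthogonal decomposition of $H$, so that cancellations between atoms do no harm.

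### 3.3. Lower bounds

**Theorem 4.** *Let $\hat f$ be any estimator.*

*(a) Let $\mathcal M_b$ be disjoint sets of real atoms of integral zero, of sizes $m_b$, with $\|T\varphi_k\|_2\le1/t_b$ on $\mathcal M_b$. Let $1\le s_b\le m_b$. Suppose that $\|f_\lambda\|_2^2\ge\xi\|\lambda\|_{\ell_2}^2$ whenever $\lambda$ uses at most $2\sum_bs_b$ of these atoms and no others. Suppose also that*

$$\sum_bs_bt_b\sqrt{\log(2m_b/s_b)}\ \max_{k\in\mathcal M_b}\|\varphi_k\|_\infty\le\sqrt N.$$

*Then there is a density $f=1+f_\lambda$ with values in $[1/2,3/2]$, where $\lambda$ uses $s_b$ atoms of each $\mathcal M_b$ and no others, such that*

$$\mathbb P_f\Big(\|\hat f-f\|_2^2\ge\frac\xi{288N}\sum_bt_b^2s_b\log\frac{em_b}{s_b}\Big)\ge\frac1{13}.$$

*(b) Let $\varphi_k$ be any real atom of integral zero, and let $\Pi$ be the projection on the span of $1$ and $\varphi_k$. Let $\delta<1/4$, with $\log(1/\delta)/N$ below a positive constant depending on $\varphi_k$ and $T$. Then there is a density $f$ with values in $[1/2,3/2]$ such that*

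$$\mathbb P_f\Big(\|\hat f-f\|_2^2\ge\|\Pi f-f\|_2^2+\frac{\|\phi_k\|_2^2}{16N}\log\frac1{4\delta}\Big)\ge\delta.$$

Part (b) holds for every noise. When $\delta$ is a negative power of $K$, it shows that an inequality with leading constant one must charge atom $k$ at least a multiple of $\sigma_k^2\log K/N$. This is the leading term of $\eta_k^2$.

Part (a) concerns the sum over atoms. Suppose that the dictionary consists of the constant and of real centered atoms with $\|T\varphi_k\|_2\|\phi_k\|_2\le c_0$. Put the constant in its own block, group the other atoms dyadically, and take these groups as the $\mathcal M_b$. If $\sum_bs_b<s$, $s_b\le K_b/L$ and $N$ is large, then (6)–(7) match (a) up to a factor depending only on $c_0,\kappa,\delta$. Without the condition $s_b\le K_b/L$, the further gap is at most of order $\log(eL)$.

## 4. Two examples

### 4.1. The shift cannot be omitted

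Consider the rotational Laplace noise, for which $T$ divides harmonics of degree $l$ by $1+l(l+1)$.

**Proposition 2.** *Fix $\gamma>1$. For all large $N$ there are a dictionary of $K=N$ atoms, satisfying Assumption 1 with $(s,\xi,\theta)=(2,0.7,0.3)$, and a density $f$ that is a combination of two atoms, with the following property. With probability tending to one, $\|\eta\|_{\ell_\infty}^2=O(N^{-1}\log^6N)$ and*

$$\|\hat f^L-f\|_2^2\ge\frac1{600\sqrt N},\qquad\|\hat f^S-f\|_2^2=O\Big(\frac{\log^3N}N\Big).$$

*Here $\hat f^S$ uses the weights $\eta_k$ and $\omega\le1/N$.*

### 4.2. Harmonics and needlets

The simulations of [20] mix harmonics and needlets. Assume that the noise is ordinary smooth of order $\nu>0$, that is, $\|Tg\|_2\asymp(l+1)^{-\nu}\|g\|_2$ for harmonics $g$ of degree $l$.

Let $j_{\max}\ge1$. At each resolution $0\le j\le j_{\max}$, take the $3\cdot4^j$ real orthonormal harmonics of degrees $2^j\le l<2^{j+1}$. Add the $O(4^j)$ normalized needlets of that resolution, which are polynomials of degree at most $2^{j+1}$. Include the constant at resolution $0$, and let $R_j\asymp4^j$ be the number of atoms of resolution $j$.

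A needlet of resolution $0$ is a combination of nine harmonics, so $\xi_{\min}(10)=0$. Hence the assumptions of [20] and [1] fail for all $s\ge5$. Theorem 3(b) still applies.

For integers $0\le s_j\le R_j$, not all zero, let $\mathcal F(\mathbf s)$ be the set of densities $f=1+f_\lambda\le3/2$ such that $\lambda$ uses at most $s_j$ atoms of resolution $j$. Put

$$r_N(\mathbf s)=\frac1N\sum_{j:\,s_j\ge1}4^{j\nu}s_j\log\frac{eR_j}{s_j}.$$

**Corollary 1.** *There is one estimator such that, for all $\mathbf s$ and all $f\in\mathcal F(\mathbf s)$, $\|\hat f-f\|_2^2\le c_1r_N(\mathbf s)$ with probability at least $19/20$. Conversely, for each $\mathbf s$ and all large $N$, every estimator has squared error at least $c_2r_N(\mathbf s)$, with probability at least $1/13$, for some $f\in\mathcal F(\mathbf s)$. The constants $c_1,c_2>0$ do not depend on $N$, $j_{\max}$ or $\mathbf s$.*

## Appendix

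### A.1. Proof of Proposition 1

We have $F_t(0)=0$ and $C\ge-\|\check f\|_2^2$. So $F_t$ attains its minimum for $t\ge0$, and all its $\omega$-minimizers have $\ell_1$ norm at most $D$.

Let $\omega>0$. We maintain numbers $t_-\le t_+$ and $\omega/2$-minimizers $\lambda_\pm$ of $F_{t_\pm}$ such that

$$\Psi(\lambda_-)\ge t_-,\qquad\Psi(\lambda_+)\le t_+.$$

This holds for $t_-=0$ and $t_+=\bar t$. After solving the problem at the midpoint, we can replace one endpoint by the midpoint. We stop when $t_+-t_-\le\omega/(4D)$.

For every $t\in[t_-,t_+]$ we then have

$$F_t(\lambda_\pm)-\min F_t\le\omega/2+2D(t_+-t_-)\le\omega.$$

By convexity, this bound holds on the whole segment $[\lambda_-,\lambda_+]$. Since $\Psi$ is Lipschitz, the segment contains a point $\hat\lambda$ with $\Psi(\hat\lambda)\in[t_-,t_+]$, and bisection finds one in logarithmically many steps. Take $\hat t=\Psi(\hat\lambda)$.

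As $\omega\to0$ these solutions stay bounded, and any limit point solves (4) with $\omega=0$. ∎

### A.2. Proof of Theorem 1

We use the following result of Maurer and Pontil [17, Theorem 10]. For $N$ i.i.d. variables in $[0,1]$, the sample and true standard deviations differ by at most $\sqrt{2y/(N-1)}$ with probability at least $1-2e^{-y}$. Applying it to real and imaginary parts, we obtain, with probability at least $1-4Ke^{-y}=1-\delta/2$,

$$|\hat\sigma_k-\sigma_k|\le4\|\phi_k\|_\infty\sqrt{y/(N-1)}\qquad\text{for all }k. \tag{8}$$

On this event $w_{b,j}\ge w^0_{b,j}:=\bar\sigma_b\sqrt{2u_{b,j}/N}+M_bu_{b,j}/N$. Bernstein's inequality for the real and imaginary parts, together with $2\sqrt2/3<1$, gives for $k\in\mathcal K_b$

$$\mathbb P(|\zeta_k|>w_{b,j}^0)\le4e^{-u_{b,j}}=\alpha(j/K_b)^2,\qquad\alpha=\delta/(4L).$$

The $\zeta_k$ are dependent, and we handle this as in Hommel [10]. Let $j_k$ be the least $j\le K_b$ with $|\zeta_k|>w^0_{b,j}$, and $j_k=\infty$ if there is none. Summation by parts gives

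$$\mathbb E\frac1{j_k}=\sum_{j<K_b}\frac{\mathbb P(j_k\le j)}{j(j+1)}+\frac{\mathbb P(j_k\le K_b)}{K_b}\le\frac{2\alpha}{K_b}.$$

If $|\zeta|_{b,j}>w^0_{b,j}$ for some $j$, then $\sum_{k\in\mathcal K_b}1/j_k\ge1$. By Markov's inequality this has probability at most $2\alpha$. Summing over the blocks, (8) and $\Omega_w$ hold together with probability at least $1-\delta$.

Finally, (8) and $u_{b,j}\le3y$ give $w_{b,j}\le\bar\sigma_b\sqrt{2u_{b,j}/N}+31M_by/N$. Squaring and using $\sum_{j\le n}\log(K_b/j)\le n\log(eK_b/n)$ yields (6). ∎

### A.3. Proof of Theorem 2

Fix $\lambda,\Delta\in\mathbb C^K$ and $J$ with $|J|\le s$. Let $a$ be the $\ell_2$ norm of the $s$ largest coordinates of $\Delta$ in modulus, and set

$$x=\|f_\Delta\|_2,\quad v=\sqrt{V(J)},\quad d=\frac{\|\Delta_{J^c}\|_{\ell_1}-\|\Delta_J\|_{\ell_1}}{\sqrt s},\quad r=\frac{\|\lambda_{J^c}\|_{\ell_1}}{\sqrt s},\quad r_2=\frac{\rho_{2s}(\Delta)}{\sqrt s}.$$

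The first lemma is a block version of an inequality of Bellec et al. [3].

**Lemma 1.** $\|\Delta\|_w+\|\lambda\|_w-\|\lambda+\Delta\|_w\le2va+2\|\lambda_{J^c}\|_w$.

**Proof.** By the triangle inequality, it suffices to treat $\lambda=\lambda_J$. Consider one block $b$, and let $n=|J\cap\mathcal K_b|$. List first its indices in $J$, by decreasing $|\lambda_k|$, and then its other indices, by decreasing $|\Delta_k|$. For $j>n$, the $j$th index of this list has $|\Delta_k|\ge|\Delta|_{b,j}$. The rearrangement inequality therefore gives

$$\sum_jw_{b,j}|\lambda+\Delta|_{b,j}\ge\sum_{j\le n}w_{b,j}\big(|\lambda|_{b,j}-|\Delta|_{b,j}\big)+\sum_{j>n}w_{b,j}|\Delta|_{b,j}.$$

So the block contributes at most $2\sum_{j\le n}w_{b,j}|\Delta|_{b,j}$ to the left side of the lemma. Over all blocks, at most $s$ coordinates of $\Delta$ appear, and the Cauchy–Schwarz inequality concludes. □

The first inequality of the next lemma is classical [4,6,20]. The second improves on it when $\Delta$ is nearly $2s$-sparse.

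**Lemma 2.** *With $m=\min\{\mu/\kappa,1+\sqrt2\}$,*

$$a\le\frac{x+\mu d}\kappa, \tag{9}$$

$$a\le\frac x\kappa+mr_2. \tag{10}$$

**Proof.** Assume $\Delta\ne0$. Cut the indices into successive groups $I_0,I_1,\dots$ of size $s$ (the last may be smaller), by decreasing $|\Delta_k|$. Put $a_1=\|\Delta_{I_1}\|_{\ell_1}/\sqrt s$, so that $a_1\le\|\Delta_{I_1}\|_{\ell_2}\le a$. Since $\|\Delta_{I_{j+1}}\|_{\ell_2}\le\|\Delta_{I_j}\|_{\ell_1}/\sqrt s$, we have $\sum_{j\ge2}\|\Delta_{I_j}\|_{\ell_2}\le a_1+r_2$.

The function $g=f_{\Delta_{I_0\cup I_1}}$ satisfies $\|g\|_2\ge\sqrt\xi\,\|\Delta_{I_0\cup I_1}\|_{\ell_2}>0$. By the definition of $\theta_{s,2s}$,

$$x\|g\|_2\ge|\langle f_\Delta,g\rangle|\ge\|g\|_2^2-\mu\|g\|_2(a_1+r_2).$$

Hence

$$x\ge(\kappa+\mu)\sqrt{a^2+a_1^2}-\mu(a_1+r_2).$$

Now (9) follows from $\sqrt s(a_1+r_2-a)\le\|\Delta\|_{\ell_1}-2\|\Delta_{I_0}\|_{\ell_1}\le\sqrt s\,d$.

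For (10), note that $\sqrt{a^2+a_1^2}-a_1\ge(\sqrt2-1)a$ because $a_1\le a$. This gives $x+\mu r_2\ge(\kappa+(\sqrt2-1)\mu)a$. □

We turn to the theorem, with $\Delta=\hat\lambda-\lambda$. The function $F_{\hat t}(\lambda)-\|f_\lambda\|_2^2$ is convex, so for $0<h<1$,

$$F_{\hat t}(\hat\lambda)-\omega\le F_{\hat t}(\hat\lambda-h\Delta)\le(1-h)F_{\hat t}(\hat\lambda)+hF_{\hat t}(\lambda)-h(1-h)x^2.$$

The choice $h=1/25$ gives $F_{\hat t}(\hat\lambda)\le F_{\hat t}(\lambda)-\frac{24}{25}x^2+25\omega$.

On $\Omega_w$ we have $|\sum_k\Delta_k\zeta_k|\le\|\Delta\|_w$. The triangle inequality gives $\|\lambda\|_{\ell_1}-\|\hat\lambda\|_{\ell_1}\le\sqrt s(2r-d)$. Put $z=\sqrt s\,\hat t$. Then (3) and Lemma 1 yield

$$\|f_{\hat\lambda}-f\|_2^2\le\|f_\lambda-f\|_2^2+4\|\lambda_{J^c}\|_w+25\omega+R,\qquad R=-\tfrac{24}{25}x^2+4va-2zd+4zr.$$

Since $\|\hat f^S-f\|_2\le\|f_{\hat\lambda}-f\|_2$, it remains to show that

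$$R\le9v^2/\kappa^2+6\bar zr,\qquad\text{where }\bar z=\sqrt s\,\bar t. \tag{11}$$

Let $\hat r=\rho_s(\hat\lambda)/\sqrt s$. The fixed-point equation reads $z=\min\{\bar z,\kappa\mu\hat r\}$. Moreover,

$$r_2-r\le\hat r\le a+d+r. \tag{12}$$

The left inequality is obtained by removing from $\Delta$ the indices in $J$ and those of the $s$ largest coordinates of $\hat\lambda$. The right one follows from $\rho_s(\hat\lambda)\le\|\Delta_{J^c}\|_{\ell_1}+\|\lambda_{J^c}\|_{\ell_1}$ and $\|\Delta_J\|_{\ell_1}\le\sqrt s\,a$. Set $z_0=2\mu v/\kappa$, and note that $z_0\le\bar z$.

*Case 1: $d\le0$.* By (9), $x\ge\kappa a+\mu|d|$, so $a\le x/\kappa$ and $x^2\ge4\kappa\mu a|d|$. If $|d|>r$, then (12) gives $z\le\kappa\mu a$, whence $2z|d|\le x^2/2$. Otherwise $2z|d|\le2zr$. In both situations,

$$R\le-\frac{23}{50}x^2+\frac{4vx}\kappa+6zr\le\frac{200}{23}\frac{v^2}{\kappa^2}+6\bar zr.$$

*Case 2: $d>0$ and $z\ge z_0$.* By (9), $4va\le4vx/\kappa+2zd$. Hence

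$$R\le-\frac{24}{25}x^2+\frac{4vx}\kappa+4zr\le\frac{25}6\frac{v^2}{\kappa^2}+4\bar zr.$$

*Case 3: $d>0$ and $z<z_0$.* Write $z=uz_0$ with $0\le u<1$. Here $\mu>0$ and $z<\bar z$, so $\hat r=z/(\kappa\mu)=2uv/\kappa^2$. Average (9) and (10) with weights $u$ and $1-u$, and bound $r_2$ by (12):

$$4va\le\frac{4vx}\kappa+2zd+4(1-u)vm\Big(\frac{2uv}{\kappa^2}+r\Big)\le\frac{4vx}\kappa+2zd+2(1+\sqrt2)\frac{v^2}{\kappa^2}+2(1-u)z_0r.$$

It follows that

$$R\le\Big(\frac{25}6+2+2\sqrt2\Big)\frac{v^2}{\kappa^2}+4z_0r.$$

The constant in parentheses is less than $8.996$. This proves (11) in all cases. ∎

### A.4. Proof of Theorem 3

We first isolate the deterministic part of $Q$-aggregation [1,7].

**Lemma 3.** *Let $\mathcal J$ be a family of index sets containing $\emptyset$, let $q:\mathcal J\to[0,\infty)$ satisfy $q(\emptyset)=0$, and let $\tilde f\in H$. There is $\hat f$, depending only on these objects, with the following property. If*

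$$\|\Pi_{I\cup J}(\tilde f-f)\|_2^2\le q(I)+q(J)\qquad\text{for all }I,J\in\mathcal J, \tag{13}$$

*then $\|\hat f-f\|_2^2\le\|\Pi_Jf-f\|_2^2+5q(J)$ for all $J\in\mathcal J$.*

**Proof.** Put $g_I=\Pi_I\tilde f$. Let $\hat f=\sum_I\hat\pi_Ig_I$, where $\hat\pi$ minimizes over probability vectors

$$Q(\pi)=\frac12\Big\|\sum_I\pi_Ig_I-\tilde f\Big\|_2^2+\sum_I\pi_I\Big(\frac12\|g_I-\tilde f\|_2^2+2q(I)\Big).$$

Optimality of $\hat\pi$ in the direction of the vertex $J$ gives

$$Q(\hat\pi)+\tfrac12\|\hat f-g_J\|_2^2\le\|g_J-\tilde f\|_2^2+2q(J).$$

By the bias–variance identity for $\hat\pi$, the left side equals

$$\|\hat f-\tilde f\|_2^2+\sum_I\hat\pi_I\big(\tfrac12\|g_I-g_J\|_2^2+2q(I)\big).$$

By (13), $2\Re\langle g_I-g_J,\tilde f-f\rangle\le\frac12\|g_I-g_J\|_2^2+2q(I)+2q(J)$. Averaging over $\hat\pi$ and adding gives $\|\hat f-f\|_2^2\le\|g_J-f\|_2^2+4q(J)$. Finally, (13) with $I=\emptyset$ gives $\|g_J-f\|_2^2\le\|\Pi_Jf-f\|_2^2+q(J)$. □

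*Part (a).* We have $\langle f_\lambda,\check f-f\rangle=\sum_k\lambda_k\zeta_k$. On $\Omega_w$, for $|I|,|J|\le s$, this implies

$$\xi\|\Pi_{I\cup J}(\check f-f)\|_2^2\le\sum_{k\in I\cup J}|\zeta_k|^2\le V(I)+V(J).$$

Apply Lemma 3 with $\tilde f=\check f$ and $q=V/\xi$.

*Part (b).* We use medians of means on nets, a standard technique surveyed in [16]. Let $Y$ be real with $\mathbb EY^2\le\sigma^2$, and let $x\ge1$. From $N$ copies of $Y$ one can estimate $\mathbb EY$ within $9\sigma\sqrt{x/N}$ with probability at least $1-e^{-x}$. Indeed, if $\lceil8x\rceil\le N$, take the median of the means of $\lceil8x\rceil$ groups of equal maximal size, and apply the Chebyshev and Hoeffding inequalities. Otherwise take $0$.

Let $W_b$ be the orthogonal complement of the span of the atoms of levels $<b$ inside the span of those of levels $\le b$. Let $P_b$ be the projection on $W_b$. For a unit vector $g\in W_b$, the variable $\Re Ag(Z_1)$ has mean $\Re\langle g,f\rangle$ and second moment at most $B4^b$.

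For each $b\ge0$ and each nonempty $I\subset\bigcup_{c\ge b}\mathcal L_c$, set $E_{b,I}=P_bS_I$ and

$$x_{b,I}=\log\frac{(b+2)^2}\delta+\sum_{c\ge b}\big(h_c(I)+(c-b+5)|I\cap\mathcal L_c|\big).$$

The space $E_{b,I}$ has real dimension at most $2|I|$, so its unit sphere has a $1/2$-net with at most $25^{|I|}$ points. For each point $g$ of the net, estimate $\Re\langle g,f\rangle$ as above with $x=x_{b,I}$. Since $\binom nk\le(en/k)^k$, the total probability of failure is at most

$$\sum_{b\ge0}\frac\delta{(b+2)^2}\Big(\prod_{i\ge0}\frac1{1-25e^{-5-i}}-1\Big)\le\delta,$$

the product being less than $1.4$.

Let $\tilde f$ be the element of $H$ of least norm such that every $\Re\langle g,\tilde f\rangle$ is within $9\cdot2^b\sqrt{Bx_{b,I}/N}$ of the corresponding estimate. Put $\tilde f=0$ if there is no such element. When no estimate fails, the projection of $f$ on $H$ satisfies these constraints. The net property then shows that the projection of $\tilde f-f$ on each $E_{b,I}$ has norm at most $36\cdot2^b\sqrt{Bx_{b,I}/N}$.

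Now let $I$ be any nonempty set, and let $I_{\ge b}$ be its part in levels $\ge b$. Since $P_b$ annihilates the atoms of levels $<b$, the space $S_I$ is contained in the orthogonal sum of the spaces $E_{b,I_{\ge b}}$, $b\le b(I)$. Therefore

$$\|\Pi_I(\tilde f-f)\|_2^2\le\frac{36^2B}N\sum_{b\le b(I)}4^bx_{b,I_{\ge b}}\le\frac{c'B\,p(I)}N,$$

with $c'$ absolute. The last step uses $|I\cap\mathcal L_c|\le h_c(I)$ and $\sum_{b\le c}4^b(c-b+6)\le9\cdot4^c$.

The map $k\mapsto k\log(en/k)$ is increasing and concave on $[0,n]$ and vanishes at $0$. Hence $p(I\cup J)\le p(I)+p(J)$, and Lemma 3 applies with $q=c'Bp/N$. ∎

### A.5. Proof of Theorem 4

*Part (a).* In each $\mathcal M_b$, form $s_b$ disjoint groups of $\lfloor m_b/s_b\rfloor$ atoms. Independently in each group, draw an atom and a sign uniformly among the $n_b=2\lfloor m_b/s_b\rfloor$ possibilities. Give this signed atom the amplitude $a_b=t_b\sqrt{\log n_b/(4N)}$. By the condition on $N$, the resulting function $f=1+f_\lambda$ is a density with values in $[1/2,3/2]$. This remains true if any term of $f_\lambda$ is removed.

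Fix a group in $\mathcal M_b$ and condition on the other draws. Let $\mathbb P_1,\dots,\mathbb P_{n_b}$ be the possible laws of the sample, and let $\mathbb P_0$ be the law with this group's term removed. The density of $Z_1$ under $\mathbb P_0$ is at least $1/2$, and $\int T\varphi_k=0$. So

$$\mathbb E_0\Big(\frac{d\mathbb P_i}{d\mathbb P_0}\Big)^2\le\Big(1+\frac{2a_b^2}{t_b^2}\Big)^N\le\sqrt{n_b}.$$

For disjoint events $E_i$, two applications of the Cauchy–Schwarz inequality give

$$\frac1{n_b}\sum_i\mathbb P_i(E_i)\le n_b^{-3/4}\sum_i\sqrt{\mathbb P_0(E_i)}\le n_b^{-1/4}<0.841.$$

Thus any rule misidentifies the draw of each group with probability at least $0.159$.

Apply this to the member of the family nearest to $\hat f$. Let $W$ be the sum of $a_b^2$ over the misidentified groups, and let $W_0=\sum_bs_ba_b^2$. We have $0\le W\le W_0$ and $\mathbb EW\ge0.159W_0$, so $\mathbb P(W\ge W_0/12)\ge1/13$. The nearest member is within $2\|\hat f-f\|_2$ of $f$, and its squared distance to $f$ is at least $2\xi W$. Hence $\|\hat f-f\|_2^2\ge\xi W/2$. Since $3\log n_b\ge\log(em_b/s_b)$, the claim holds on average over the family, and so for one of its members.

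*Part (b).* As a solution of least norm, $\phi_k$ is real and lies in the closure of the range of $T$. So there is a bounded real function $u$ with

$$\|Tu\|_2\le1,\qquad\langle u,\varphi_k\rangle=\langle Tu,\phi_k\rangle\ge\|\phi_k\|_2/\sqrt2.$$

Centering $u$ preserves both properties, so we assume $\int u=0$. Put $f_\pm=1\pm hu$, with $h^2=\log(1/(4\delta))/(8N)$. The smallness condition in the statement ensures $h\|u\|_\infty\le1/2$.

The Kullback–Leibler divergence between the two laws of the sample is at most $N\int(2hTu)^2/Tf_-\le8Nh^2$. By the Bretagnolle–Huber inequality [21, Lemma 2.6], every event $E$ satisfies

$$\mathbb P_+(E)+\mathbb P_-(E^c)\ge\tfrac12e^{-8Nh^2}=2\delta.$$

Take $E=\{\|\hat f-f_+\|_2\ge h\|u\|_2\}$. On $E^c$ we have $\|\hat f-f_-\|_2\ge h\|u\|_2$. So for one of the two signs, the squared error is at least $h^2\|u\|_2^2$ with probability at least $\delta$. It remains to note that

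$$h^2\|u\|_2^2=\|\Pi f_\pm-f_\pm\|_2^2+h^2\langle u,\varphi_k\rangle^2.\qquad∎$$

### A.6. Proof of Proposition 2

Recall that a harmonic of degree $l$ and unit norm is bounded by $\sqrt{2l+1}$.

*The dictionary.* Take the constant $1$ and real orthonormal harmonics $e_1,\dots,e_{100}$ of degrees between $1$ and $10$. Put $g=\frac1{10}\sum_ie_i$, so that $\|g\|_2=1$ and $\|g\|_\infty\le11$. Let $\psi$ be a real unit harmonic of degree $l=\lceil N^{1/8}\sqrt{\log N}\rceil$, and add the atom

$$\varphi_*=\sqrt{1-h^2}\,g+h\psi,\qquad h=N^{-1/4}.$$

Complete the dictionary with $N-102$ real unit harmonics of degree $l'=\lceil200\log N\rceil$ whose mutual scalar products are at most $1/10$ in modulus. They exist by Hoeffding's inequality and a union bound, applied to random sign vectors in dimension $2l'+1$.

For large $N$ we have $10<l'<l$, so the coherence is at most $1/10$. Hence $\xi_{\min}(4)\ge0.7$ and $\theta_{2,4}\le0.3$. Also $\|\varphi_*\|_\infty\le12$, so $f=1+\varphi_*/24$ is a density, and $f$ and $f_Z$ take values in $[1/2,3/2]$.

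*The weights.* We have $\phi_*=\sqrt{1-h^2}Ag+\Lambda\psi$, where $\Lambda=h(1+l(l+1))\sim\log N$. Thus $\sigma_*\asymp\log N$ and $\|\phi_*\|_\infty=O(\sqrt l\log N)$. By (5), and (8) with $\delta=1/N$, we have $\eta_*\asymp N^{-1/2}\log^{3/2}N$ with probability tending to one.

The weights of $1$ and of the $e_i$ are $O(\sqrt{\log N/N})$. The remaining atoms have $\|\phi_k\|_\infty=O(\log^{5/2}N)$, so their weights are $O(N^{-1/2}\log^3N)$. This gives the bound on $\|\eta\|_{\ell_\infty}$. Since $\mathbb P(\Omega_w)\to1$, Theorem 2 gives the bound on $\hat f^S$.

*The Lasso.* All atoms are real, so $\hat f^L$ is the positive part of $f_\lambda$, where $\lambda$ minimizes $C(\lambda)+2\sum_k\eta_k|\lambda_k|$ over $\mathbb R^K$. The residuals $d_k=\hat\beta_k-\langle f_\lambda,\varphi_k\rangle$ satisfy $|d_k|\le\eta_k$, with $d_k=\eta_k\operatorname{sign}\lambda_k$ if $\lambda_k\ne0$. By the definition of $\varphi_*$,

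$$d_*=\frac{\sqrt{1-h^2}}{10}\sum_{i=1}^{100}d_{e_i}+U-h^2\lambda_*,\qquad U=\frac\Lambda N\sum_{i=1}^N\psi(Z_i).$$

So $\lambda_*\ne0$ would force $\eta_*\le10\max_i\eta_{e_i}+|U|$. But $U$ has mean $h^2/24$ and variance at most $3\Lambda^2/(2N)$, so the right side is $O_{\mathbb P}(N^{-1/2}\log N)$. Therefore $\lambda_*=0$ with probability tending to one.

When $\lambda_*=0$, the criterion splits by orthogonality. On $\Omega_w$, the atoms of degree $l'$ contribute the zero function, since they have $\beta_k=0$ and thus $|\hat\beta_k|\le\eta_k$. The other $101$ coefficients are obtained by soft thresholding and are within $2\eta_k$ of $\beta_k$.

Hence $f_\lambda$ is within $O(\sqrt{\log N/N})$ of $f_0=1+\sqrt{1-h^2}\,g/24$ in $\mathbb L_2$. As $f_0\ge0$, the same is true of $\hat f^L$. Since $\|f-f_0\|_2^2=1/(576\sqrt N)$, the result follows. ∎

### A.7. Proof of Corollary 1

List the atoms by increasing resolution. For an atom of resolution $j$ we can take $\tau_k=c\,2^{j\nu}$, with $c$ depending only on the noise. Each nonempty level $\mathcal L_b$ is then a union of at most $1+1/\nu$ consecutive resolutions, and for each of these $2^b\asymp2^{j\nu}$ and $|\mathcal L_b|\asymp R_j$.

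Let $f=1+f_\lambda\in\mathcal F(\mathbf s)$, and let $J$ consist of the constant and the support of $\lambda$. The preceding remarks give $\sum_b4^bh_b(J)=O(Nr_N(\mathbf s))$. For $\delta=1/20$, the last term of $p(J)$ obeys the same bound, because $s_j\log(eR_j/s_j)\ge\log(eR_j)\ge j+1$ when $s_j\ge1$. Theorem 3(b) with $B=3/2$ gives the upper bound.

For the lower bound, apply Theorem 4(a) to the sets of nonconstant harmonics of the resolutions $j$ with $s_j\ge1$. Take $\xi=1$, $t_j\asymp2^{j\nu}$ and sparsities $s_j'=\min\{s_j,3\cdot4^j\}$. Since $R_j\asymp4^j$, we have $s_j'\log(3e4^j/s_j')\asymp s_j\log(eR_j/s_j)$, which completes the proof. ∎

## References

[1] F. Abramovich, D. De Canditiis, M. Pensky, Solution of linear ill-posed problems by model selection and aggregation, Electronic Journal of Statistics 12 (2018), arXiv:1710.10921.

[2] P.C. Bellec, Optimal exponential bounds for aggregation of density estimators, Bernoulli 23 (2017) 219–248.

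[3] P.C. Bellec, G. Lecué, A.B. Tsybakov, Slope meets Lasso: improved oracle bounds and optimality, Annals of Statistics 46 (2018) 3603–3642.

[4] K. Bertin, E. Le Pennec, V. Rivoirard, Adaptive Dantzig density estimation, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 47 (2011) 43–74.

[5] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, E.J. Candès, SLOPE: adaptive variable selection via convex optimization, Annals of Applied Statistics 9 (2015) 1103–1140.

[6] E.J. Candès, T. Tao, The Dantzig selector: statistical estimation when $p$ is much larger than $n$, Annals of Statistics 35 (2007) 2313–2351.

[7] D. Dai, P. Rigollet, T. Zhang, Deviation optimal learning using greedy $Q$-aggregation, Annals of Statistics 40 (2012) 1878–1905.

[8] I. Daubechies, R. DeVore, M. Fornasier, C.S. Güntürk, Iteratively reweighted least squares minimization for sparse recovery, Communications on Pure and Applied Mathematics 63 (2010) 1–38.

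[9] D.M. Healy, H. Hendriks, P.T. Kim, Spherical deconvolution, Journal of Multivariate Analysis 67 (1998) 1–22.

[10] G. Hommel, Tests of the overall hypothesis for arbitrary dependence structures, Biometrical Journal 25 (1983) 423–430.

[11] X.J. Hunt, P. Reynaud-Bouret, V. Rivoirard, L. Sansonnet, R. Willett, A data-dependent weighted LASSO under Poisson noise, IEEE Transactions on Information Theory 65 (2019), arXiv:1509.08892.

[12] I.M. Johnstone, D. Paul, Adaptation in a class of linear inverse problems, arXiv:1310.7149.

[13] G. Kerkyacharian, T.M. Pham Ngoc, D. Picard, Localized spherical deconvolution, Annals of Statistics 39 (2011) 1042–1068.

[14] P.T. Kim, J.Y. Koo, Optimal spherical deconvolution, Journal of Multivariate Analysis 80 (2002) 21–42.

[15] C. Kümmerle, C. Mayrink Verdun, D. Stöger, Iteratively reweighted least squares for basis pursuit with global linear convergence rate, Advances in Neural Information Processing Systems 34 (2021).

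[16] G. Lugosi, S. Mendelson, Mean estimation and regression under heavy-tailed distributions: a survey, Foundations of Computational Mathematics 19 (2019) 1145–1190.

[17] A. Maurer, M. Pontil, Empirical Bernstein bounds and sample variance penalization, Proceedings of COLT, 2009.

[18] F.J. Narcowich, P. Petrushev, J.D. Ward, Localized tight frames on spheres, SIAM Journal on Mathematical Analysis 38 (2006) 574–594.

[19] M. Pensky, Solution of linear ill-posed problems using overcomplete dictionaries, Annals of Statistics 44 (2016), arXiv:1408.3386.

[20] T.M. Pham Ngoc, V. Rivoirard, The dictionary approach for spherical deconvolution, Journal of Multivariate Analysis 115 (2013) 138–156.

[21] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.
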